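# A Short Proof of the Facet Theorem for Production Scheduling with Changeover Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The partitioning inequalities of Magnanti and Vachani are cutting planes for scheduling a machine that incurs changeover costs and, in each period, produces either nothing or its full capacity. Their main theorem gives five conditions for such an inequality to be a facet of the single product polytope when the first period has no demand. We give a short, self-contained proof of both directions, with one unavoidable correction: the forcing constraints, written as partitioning inequalities, are facets that violate the third condition. The proof starts from schedules whose production, setup and changeover vectors coincide. On these schedules every partitioning inequality reduces to a demand constraint, and a dimension count replaces most of the original case analysis. The same argument corrects and proves the multiple product theorem, under its original assumption that the machine can be idle in the first period.

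---

A machine shared by several products usually has to be cleaned or adjusted before it switches from one to another. The resulting changeover costs lead to integer programs with weak linear programming relaxations. Magnanti and Vachani (1987, 1990) strengthened these relaxations with *partitioning inequalities*, which select, for each period up to a given due date, one of that period's production, setup and changeover variables. Their main theorem identifies the selections that yield facets.

This paper simplifies the proof of that theorem. The starting observation is that if the three variables of each period are equal, then the selection does not matter. We can therefore build one family of tight schedules without looking at the partition. A few local changes to these schedules show that, under the conditions of the theorem, a linear function that is constant on the face is determined by two numbers. This proves sufficiency. The same count gives the dimension of the polytope, and necessity follows by exhibiting a violating schedule or one equation too many.

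Section 1 relates the argument to earlier work, and Section 2 states the model. Section 3 contains the whole proof of the main theorem. Section 4 is a supplement that applies the argument to several products.

## 1. Literature

Magnanti and Vachani (1987, Theorem 1) use the standard indirect method (see Nemhauser and Wolsey, 1988), which compares tight solutions to identify every equation of a face. They construct solutions separately for the periods before, inside and after the partitioned interval, with further subcases, and they treat the production coefficients in three cases. Additional constructions determine the righthand side and the nonzero setup and changeover coefficients, and show that the face is proper. Several of these constructions are left to the reader. Their multiple product result (Theorem 2) is stated without proof.

We also use the indirect method, and the local changes in Steps 2–4 below are adapted from their proof. The simplification comes from Step 1, which handles the sum of each period's three coefficients independently of the partition, and from counting parameters. The three cases for the production coefficients and all the additional constructions then disappear. For necessity, we derive conditions (iii) and (v) together from one equation, an instance of which appears in their example for (v).

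Sastry (1990) continued the polyhedral study of changeover costs, and Magnanti and Sastry (2002) developed a more general class of facets. For the closely related discrete lot-sizing and scheduling problem, van Hoesel and Kolen (1992) gave a tight extended formulation, and van Eijl and van Hoesel (1995) gave a partial description that suffices for Wagner–Whitin costs. The bound used in Proposition 1 is familiar from models with start-up costs; see van Hoesel, Wagelmans and Wolsey (1994). We use no result from these papers.

Our comparisons and corrections refer to the 1987 text. We know of no shorter published proof, but we have not examined the proofs in the 1990 journal version or in the later works just cited.

## 2. Problem Statement and Formulation

Write $[a,b]=\{a,\dots,b\}$ and $w(A)=\sum_{t\in A}w_t$, and abbreviate $w([a,b])$ to $w[a,b]$. One unit of the product is due in each period of $D=\{t_1,\dots,t_n\}$. As in the original theorem,
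$$2\le t_1<\dots<t_n=T .$$
We put $t_0=0$. The initial setup state $y_0\in\{0,1\}$ is given.

A *schedule* is a vector $(w,y,z)\in\{0,1\}^{3T}$ of production, setup and changeover variables that satisfies
$$w[1,t_k]\ge k\quad(1\le k\le n),\qquad w[1,T]=n, \tag{1}$$
$$w_t\le y_t,\qquad z_t\ge y_t-y_{t-1}\quad(1\le t\le T). \tag{2}$$
Let $\mathbb C$ be the convex hull of the schedules. We call period $t$ *idle* if $(w_t,y_t,z_t)=(0,0,0)$, and say that it has a *run* if $(w_t,y_t,z_t)=(1,1,1)$.

## 3. Polyhedral Structure of the Single Product Model

Fix $q\in[1,n]$, put $m=t_q$, and choose $j$ with $t_{q-1}<j\le m$. Partition $P=[j,m]$ into three possibly empty sets $Q$, $S$ and $C$. The corresponding partitioning inequality is
$$\pi:=w[1,j-1]+w(Q)+y(S)+z(C)\ \ge\ q. \tag{PI}$$
A schedule is *tight* if $\pi=q$. The conditions of Magnanti and Vachani are:

- **(i)** $j\notin C$;
- **(ii)** if $t\in Q$, then $t+1\notin C$;
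- **(iii)** if $t\in S$, then $t+1\in C$;
- **(iv)** if $Q=P$, then $q<n$ and $m+1\notin D$;
- **(v)** if $q=n$, then $|S|=1$.

Together, (i) and (ii) say that $t-1\in S\cup C$ for every $t\in C$. In that case $S\cup C$ splits into *blocks* $B=[s,e]$ with $s\in S$ and $[s+1,e]\subseteq C$. Block $B$ contributes $h_B=y_s+z_{s+1}+\dots+z_e$ to $\pi$.

**Proposition 1.** *If* (i) *and* (ii) *hold, then PI is valid, and every tight schedule satisfies $h_B=\max_{t\in B}w_t$ for every block $B$.*

**Proof.** By (2), $h_B\ge y_t\ge w_t$ for all $t\in B$. Hence
$$\pi\ \ge\ w[1,j-1]+w(Q)+\sum_B\max_{t\in B}w_t\ \ge\ q .$$
The last inequality follows from (1): we have $w[1,j-1]\ge q-1$, and if equality holds, then some period of $P$ produces. In a tight schedule both inequalities are equations. ∎

**Theorem 1.** *PI is a facet of $\mathbb C$ if and only if either conditions* (i)–(v) *hold, or*
$$q=n,\qquad |S|=1,\qquad C=\emptyset. \tag{3}$$

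Case (3) violates (iii) and is missing from the original statement. If $S=\{s\}$, then subtracting $w[1,T]=n$ turns PI in this case into the forcing constraint $y_s\ge w_s$, which Magnanti and Vachani (1987, Proposition 2) list separately as a facet. An example is $w_1+y_2\ge1$ with $D=\{2\}$. Apart from this case, Theorem 1 is exactly their statement.

### Counting the Equations of the Face

Let $E$ be the vector space of linear functions that are constant on the tight schedules. It contains $\pi$ and $\sigma:=w[1,T]$.

**Proposition 2.** *Suppose that* (i) *and* (ii) *hold.*

*(a) If $q=n$, then $\dim E\le 1+|S|$.*

*(b) If $q<n$ and* (iii) *and* (iv) *hold, then $\dim E\le2$.*

**Proof.** Let $f=\alpha w+\beta y+\gamma z$ belong to $E$, and let $u_t=\alpha_t+\beta_t+\gamma_t$ be the value of a run in period $t$.

*Step 1: Moving a run.* Let $x^0$ have runs in $D$ and be idle elsewhere. Obtain $x(d\to t)$ from $x^0$ by moving the run in $d\in D$ to an earlier period $t\notin D$, and put $x(d\to d)=x^0$. These vectors are schedules, and on them $\pi$ simply counts the runs in $[1,m]$. They are therefore tight unless $t\le m<d$.

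For $t\notin D$, let $d$ be the next demand period. Comparing $x^0$ with $x(d\to t)$ gives $u_t=u_d$, and $t$ is idle in $x^0$. For a demand period $d\le m$, comparing $x^0$ with $x(d\to1)$ gives $u_d=u_1$, and $d$ is idle in $x(d\to1)$. Thus every $t\le m$ has $u_t=u_1$ and is idle in some tight schedule.

*Step 2: Using an idle period.* If $t$ is idle in a tight schedule, we can raise $z_t$ to 1, and then $y_t$, without losing feasibility. Hence $\gamma_t=0$ if $t\notin C$, and $\beta_t=0$ as well if $t\notin S\cup C$.

*Step 3: Moving within a block.* Let $t\in C$, so that $t-1\in S\cup C$. The tight schedule $x(m\to t-1)$ is set up in $t-1$ and idle in $t$. First raise $y_t$ to 1, and then change $(w_{t-1},w_t)$ from $(1,0)$ to $(0,1)$. Both changes preserve feasibility, and neither affects $\pi$. Hence $\beta_t=0$ and $\alpha_t=\alpha_{t-1}$.

For $t\le m$, these three steps give
$$(\alpha_t,\beta_t,\gamma_t)=\begin{cases}(u_1,\ 0,\ 0)&\text{if } t\notin S\cup C,\\ (\alpha_s,\ u_1-\alpha_s,\ 0)&\text{if } t=s\in S,\\ (\alpha_s,\ 0,\ u_1-\alpha_s)&\text{if } t\in C\text{ is in the block starting at } s.\end{cases} \tag{4}$$
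If $q=n$, then $m=T$, so $f$ is determined by $u_1$ and the $\alpha_s$ with $s\in S$. This proves (a).

*Step 4: The periods after $m$.* Assume the hypotheses of (b). Let $r$ be any element of $S$, or let $r=m+1$ if $S=\emptyset$. We need a tight schedule with $y_r=1$ and $w_r=0$. If $r\in S$, then $r+1\in C$ by (iii), and we take the last schedule of Step 3 for $t=r+1$. If $S=\emptyset$, then $Q=P$, so $r\notin D$ by (iv), and we take $x^0$ with $y_r$ and $z_r$ raised to 1.

This schedule has a run in each demand period $d>m$. For any one such $d$, make $d$ idle and set $w_r=1$. The result is feasible, since $r<d$ and $z_t=y_t$ for all $t>d$, and it is still tight. Hence $u_d=\alpha_r$. Taking $d=T$ shows that this common value is $u_T$.

Steps 1 and 2 now give $(\alpha_t,\beta_t,\gamma_t)=(u_T,0,0)$ for all $t>m$. Also, $\alpha_s=u_T$ for every $s\in S$ in (4). So $u_1$ and $u_T$ determine $f$, which proves (b). ∎

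**Proof of Theorem 1.** If $q=n$ and $Q=P$, then $\pi=\sigma$, every schedule is tight, and PI is not a facet. Proposition 2(a), applied to this case, shows that $\dim\mathbb C=3T-1$. In every other case $\pi$ and $\sigma$ are linearly independent. Since the affine hull of the tight schedules has dimension $3T-\dim E$, a valid PI is then a facet if and only if
$$E=\operatorname{span}\{\pi,\sigma\}. \tag{5}$$

### Necessity of the Conditions

Suppose that PI is a facet. By (5), no function in $E$ involves a variable $y_t$ with $t\notin S$.

*Conditions* (i) *and* (ii). Suppose that $t\in C$ and $t-1\notin S\cup C$. In $x(m\to t)$, lower $z_t$ to 0 and, if $t>1$, set $y_{t-1}=z_{t-1}=1$. The result has $\pi=q-1$, and it is a schedule unless $t=1$ and $y_0=0$. By validity, only this last case can occur. Transferring period 1 from $C$ to $S$ then gives a partition that satisfies (i) and (ii), so $\pi-(z_1-y_1)\ge q$ is valid. Since $z_1\ge y_1$, the function $z_1-y_1$ vanishes on the tight schedules. This is impossible because $1\notin S$.

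*Condition* (iv). If $Q=P$, we have already seen that $q<n$. If $m+1\in D$, then every tight schedule produces in period $m+1$. Hence $y_{m+1}\in E$, which is again impossible.

*Conditions* (iii) *and* (v). Let $B$ be a block, and suppose that $|B|=1$ or $q=n$. Then every schedule has $w(B)\le1$; when $q=n$, this is because at least $n-1$ units are produced before $j$. By Proposition 1, $h_B-w(B)$ vanishes on the tight schedules, so
$$h_B-w(B)=\lambda\pi+\mu\sigma$$
for some $\lambda$ and $\mu$. The $y$ coefficients show that $\lambda=1$ and that $B$ is the only block. The identity then reads $w[1,m]=-\mu\sigma$, which forces $q=n$.

If $q=n$, a block exists by (iv), and so (v) holds. If (iii) fails, some block has a single period, and so (3) holds.

### Sufficiency of the Conditions

Both alternatives in the theorem imply (i) and (ii), so PI is valid. Both exclude the case $q=n$, $Q=P$. If $q=n$, then $|S|=1$ and Proposition 2(a) applies. Otherwise Proposition 2(b) applies. In either case $\dim E\le2$, which gives (5). ∎

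## 4. Structure of the Multiple Product Model

Now let several products share the horizon $[1,T]$. Each product $p$ has its own nonempty set of unit demands, the last one due in period $e_p\le T$, and its own variables satisfying (1) and (2). The products are linked by $\sum_p y_{pt}\le1$ for all $t$. Let $\mathbb M$ be the convex hull of the solutions. Its *trivial equations* fix the total production of each product and state that $w_{pt}=0$ for $t>e_p$.

Let $\Delta(\tau)$ be the total demand due by period $\tau$. Following Magnanti and Vachani, assume that $\Delta(\tau)\le\tau-1$ for all $\tau\in[1,T]$, that is, that the machine can be idle in period 1. We write PI for one product $b$, and keep the notation of Section 3 for that product.

**Theorem 2.** *Under this assumption, PI is a facet of $\mathbb M$ if and only if it satisfies the criterion of Theorem 1 and*

- **(vi)** *$\Delta(\tau)\le\tau-2$ whenever $t\le\tau<m$ for some $t\in C$.*

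The 1987 statement imposes (vi) only for $\tau\in C$, which is not enough. Suppose that $b$ has one unit due in period 4, and that two other products each have one unit due in period 3. The inequality $y_1+z_2+w_3+w_4\ge1$ meets all the original conditions. However, $b$ cannot be set up in both periods 1 and 2, so $z_2\ge y_2$ is valid. The slack of the inequality equals $(y_1-w_1)+(z_2-y_2)+(y_2-w_2)$. All three terms vanish on its face, which is therefore not a facet.

**Proof.** Call a set $R$ of periods *reservable* if the other products can meet their demands by runs in distinct periods outside $R$. Filling the available periods in order of due date, the classical rule of Jackson (1955), shows that $R$ is reservable exactly when
$$|R\cap[1,\tau]|-|D\cap[1,\tau]|\le\tau-\Delta(\tau)\quad\text{for all }\tau. \tag{6}$$
One choice of runs for the other products then completes every schedule for $b$ whose setups lie in $R$.

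By (6), $D\cup\{t\}$ is reservable for every $t$. For $t_{q-1}+1<t\le m$, the set
$$R_t=(D\setminus\{m\})\cup\{t-1,t\}$$
is reservable exactly when $\Delta(\tau)\le\tau-2$ for $t\le\tau<m$. If this fails at some $\tau$, then $z_t\ge y_t$ is valid for $\mathbb M$. Indeed, $b$ has no demand in $[t-1,\tau]$, so $y_{t-1}=y_t=1$ would leave only $\tau-2$ periods for the $\Delta(\tau)$ units due by $\tau$.

### Sufficiency of the Conditions

Let $f$ be a linear function that is constant on the tight solutions. Each comparison in Proposition 2, with $t_n$ in place of $T$, uses two schedules whose setups lie in a common set $D\cup\{t\}$, or in a common set $R_t$ with $t\in C$. These sets are reservable by (vi), so the comparisons remain available. After subtracting a combination of $\pi$ and $\sigma$, we may thus assume that the coefficients of $b$ in periods $[1,t_n]$ vanish.

The same constructions give, for each $t\in[1,T]$, a tight solution $x^t$ in which all products are idle in $t$. We reserve $D\cup\{t\}$ if $t\notin D$, the set $D\cup\{1\}$ if $t\in D$ and $t\le m$, and the set used in Step 4 otherwise. In $x^t$ the other products avoid $D$, except that they may use $m$ when $t>m$. Step 2 applied to $x^t$ shows that all remaining setup and changeover coefficients vanish. Up to trivial equations,
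$$f=\sum_{p\ne b}\ \sum_{t\le e_p}\alpha_{pt}w_{pt}.$$

Fix $p\ne b$, and let $g$ be the last period of $[1,e_p]\setminus D$, a set that contains period 1. For $t<g$ with $t\notin D$, give $b$ the schedule $x^0$, set aside the last unit of $p$, and schedule the remaining demand outside $D\cup\{t,g\}$. The count in (6) now requires only $\tau-\Delta(\tau)\ge1$, except that it requires $\tau-\Delta(\tau)\ge2$ for $g\le\tau<e_p$. For such $\tau$, product $b$ has demand throughout $[\tau+1,e_p]$ and $p$ has demand in $e_p$, so
$$\Delta(\tau)\le\Delta(e_p)-(e_p-\tau)-1\le\tau-2,$$
as required. Placing the last unit of $p$ in either $t$ or $g$ gives $\alpha_{pt}=\alpha_{pg}$.

Next take the periods $t\in D\cap[1,e_p]$ in increasing order, and move the last run of $p$ in $x^t$ to period $t$. This run comes from a period outside $D$, or from $m<t$, so again $\alpha_{pt}=\alpha_{pg}$. Hence PI and the trivial equations generate all equations of the face.

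The argument also applies when $q=n$ and $Q=P$, where it shows that the trivial equations generate all equations of $\mathbb M$. Under the conditions of the theorem, $\pi$ is independent of their lefthand sides, and so PI is a facet.

### Necessity of the Conditions

Suppose that PI is a facet. As before, no equation of the face involves $y_t$ with $t\notin S$. Let $C_0$ be the set of $t\in C$ for which $z_t\ge y_t$ is valid for $\mathbb M$.

Suppose that $t\in C\setminus C_0$ and $t-1\notin S\cup C$. Then $t>1$ or $y_0=1$, so Section 3 gives a schedule for $b$ that violates PI. Its setups lie in $D\cup\{t\}$ if $t=t_{q-1}+1$. Otherwise they lie in $R_t$, which is reservable because $t\notin C_0$. In both cases the schedule can be completed, contradicting validity.

Transferring $C_0$ to $S$ therefore gives a partition that satisfies (i) and (ii). Thus $\pi-\sum_{t\in C_0}(z_t-y_t)\ge q$ is valid, and $z_t=y_t$ on the face for every $t\in C_0$. It follows that $C_0=\emptyset$. Hence (i) and (ii) hold, and $R_t$ is reservable for every $t\in C$, which is (vi). The arguments for (iii)–(v) in Section 3 use only the constraints on $b$ and its coefficients in periods $[1,t_n]$, so they apply unchanged. ∎

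## 5. Conclusions

On schedules made of runs and idle periods, a partitioning inequality is just a demand constraint. This fact reduces the facet theorem of Magnanti and Vachani to the coefficient pattern (4) and one exchange with the later periods. The proof shows that the forcing constraints are the only exception to their single product criterion. Because each comparison uses at most one period more than the demand requires, it also carries over to several products and identifies the spare capacity needed there. We have not investigated whether it extends to their more general inequalities, in which a period may contribute two variables.

## References

Jackson, J. R. (1955) Scheduling a Production Line to Minimize Maximum Tardiness, Research Report 43, Management Science Research Project, University of California, Los Angeles.

Magnanti, T. L. and T. Sastry (2002) Facets and Reformulations for Solving Production Planning with Changeover Costs, *Operations Research*, **50**, pp. 708–719.

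Magnanti, T. L. and R. Vachani (1987) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, Working Paper OR 173-87, Operations Research Center, MIT.

Magnanti, T. L. and R. Vachani (1990) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, *Operations Research*, **38**, pp. 456–473.

Nemhauser, G. L. and L. A. Wolsey (1988) *Integer and Combinatorial Optimization*, Wiley, New York.

Sastry, T. (1990) Polyhedral Structure of the Product Cycling Problem with Changeover Costs, Ph.D. Thesis, Sloan School of Management, MIT.

van Eijl, C. A. and C. P. M. van Hoesel (1995) On the Discrete Lot-Sizing and Scheduling Problem with Wagner–Whitin Costs, METEOR Research Memorandum 018, Maastricht University.

van Hoesel, C. P. M. and A. W. J. Kolen (1992) A Linear Description of the Discrete Lot-Sizing and Scheduling Problem, Memorandum COSOR 92-47, Technische Universiteit Eindhoven.

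van Hoesel, C. P. M., A. P. M. Wagelmans and L. A. Wolsey (1994) Polyhedral Characterization of the Economic Lot-Sizing Problem with Start-up Costs, *SIAM Journal on Discrete Mathematics*, **7**, pp. 141–151.
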